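# A Short Convergence Proof for Power Series Based Hard Thresholding Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the two convergence theorems of Bapat and Chakraborty for power series based hard thresholding. The existing analysis imports two estimates: the golden ratio bound for hard thresholding and an error bound for noisy least squares. We obtain the first from one application of the Cauchy–Schwarz inequality, with no extremal problem to solve. We obtain the second from Pythagoras' theorem, after separating the noise by linearity. Both theorems follow with their original hypotheses and convergence rates, and the noise coefficient of the pursuit algorithm becomes smaller.**

***Index Terms*—Compressed sensing, golden ratio, hard thresholding, power series, restricted isometry constant (RIC).**

## I. Introduction

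Compressed sensing seeks to recover a $K$-sparse vector $\mathbf{x}\in\mathbb{C}^N$ from $m<N$ measurements $\mathbf{y}=\mathbf{Ax}+\mathbf{e}$. Iterative hard thresholding (IHT) [1] alternates a gradient step with the operator $H_K$, which keeps $K$ entries of largest modulus. Hard thresholding pursuit (HTP) [2] adds a least squares fit on the selected support. Later variants modify the gradient by a pseudo inverse [3] or a regularized Newton step [4]. In [5], Bapat and Chakraborty placed these methods in two families, PSIHT and PSHTP, indexed by a power series in $\mathbf{AA}^H$. Their main results, Theorems 4.1 and 4.2, establish linear convergence of the two families up to the noise level.

The difficulty of these theorems lies in two estimates that [5] quotes from earlier work. The first says that hard thresholding enlarges the error by a factor of at most $\eta=(1+\sqrt5)/2$. Shen and Li [6] prove it by splitting the indices into four sets, minimizing a quadratic function, and solving the resulting inequality for the error ratio. Zhao and Luo [7] use three sets and maximize a rational function by calculus. The second estimate bounds the error of the least squares step [2], [8], [9]. Its usual proof carries the noise through a quadratic inequality and then estimates the larger root; see [7, Lemmas 3.1 and 3.2]. Recent analyses such as [10] continue to import both kinds of estimate.

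In this paper, we remove both computations. If $W$ and $D$ are the errors before and after thresholding, measured on the union of the true and selected supports, we show directly that
$$D^2-W^2\le DW. \tag{1}$$
The golden ratio then comes from its defining equation $\eta^2-1=\eta$. For the least squares step, we fit the signal and the noise separately, so that no cross term arises.

The division of an iteration into gradient, thresholding and pursuit steps is standard, and our estimate for the gradient step is that of [5]. The comparison of missed and wrongly selected entries, and the use of the normal equations, are due to Foucart [2]; see also [11, Theorem 6.18] and [7, Lemma 2.1]. Separating the noise in a least squares fit appears in Needell and Tropp [12], with a signal coefficient too large for the present theorems. Our contribution is the argument for (1), together with the observation that this separation eliminates the root computation from Foucart's argument. Every estimate that we use is proved below.

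## II. The Algorithms

### A. Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ for the semidefinite order. For an index set $\Omega$, $\mathbf{u}_\Omega$ is the corresponding subvector of $\mathbf{u}$, and $\mathbf{A}_\Omega$ is the corresponding column submatrix of $\mathbf{A}$. Throughout, $\mathbf{y}=\mathbf{Ax}+\mathbf{e}$, where $S=\operatorname{supp}(\mathbf{x})$ has at most $K$ elements and $\mathbf{e}\in\mathbb{C}^m$ is arbitrary. Ties in $H_K$ may be broken in any way. The minimizer of $\|\mathbf{y}-\mathbf{Au}\|$ over vectors $\mathbf{u}\in\mathbb{C}^N$ supported in $T$ is denoted by $PS(\mathbf{y},\mathbf{A},T)$.

As in [5], $q(t)=\sum_{i\ge c}\alpha_it^i$ has real coefficients and an integer starting index $c$, and it converges to a positive value at every eigenvalue of $\mathbf{AA}^H$. Let $\beta_{\min}$ and $\beta_{\max}$ be the least and greatest of these values. The matrix $\mathbf{Q}=q(\mathbf{AA}^H)$ is then Hermitian, and
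$$\beta_{\min}\mathbf{I}\preceq\mathbf{Q}\preceq\beta_{\max}\mathbf{I},\qquad \beta_{\min}>0. \tag{2}$$

### B. Power Series Based Algorithms

Both algorithms of [5] start from any $K$-sparse $\mathbf{x}^0$ and compute
$$\mathbf{z}^{n+1}=\mathbf{x}^n+\mathbf{A}^H\mathbf{Q}(\mathbf{y}-\mathbf{Ax}^n),$$
$$\mathbf{x}^{n+1}=\begin{cases}H_K[\mathbf{z}^{n+1}]&\text{(PSIHT)},\\ PS\big(\mathbf{y},\mathbf{A},\operatorname{supp}(H_K[\mathbf{z}^{n+1}])\big)&\text{(PSHTP)}.\end{cases}$$

## III. Preliminaries

*Definition 3.1:* [11] The RIC $\delta_k$ of $\mathbf{A}$ is the least $\delta\ge0$ for which $(1-\delta)\mathbf{I}\preceq\mathbf{A}_\Omega^H\mathbf{A}_\Omega\preceq(1+\delta)\mathbf{I}$ whenever $|\Omega|\le k$.

The constants $\delta_k$ are nondecreasing in $k$. Following [5], put
$$\rho_k=\max\{1-(1-\delta_k)\beta_{\min},\ (1+\delta_k)\beta_{\max}-1\}. \tag{3}$$

*Lemma 3.1 (thresholding):* Let $\mathbf{z}\in\mathbb{C}^N$, $T=\operatorname{supp}(H_K[\mathbf{z}])$ and $W=\|(\mathbf{x}-\mathbf{z})_{S\cup T}\|$. Then
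$$\|\mathbf{x}_{S\setminus T}\|\le\sqrt2\,W\qquad\text{and}\qquad\|\mathbf{x}-H_K[\mathbf{z}]\|\le\eta W.$$

*Proof:* Put $D=\|\mathbf{x}-H_K[\mathbf{z}]\|$ and
$$a=\|(\mathbf{x}-\mathbf{z})_T\|,\qquad b=\|(\mathbf{x}-\mathbf{z})_{S\setminus T}\|,\qquad r=\|\mathbf{x}_{S\setminus T}\|,$$
so that $W^2=a^2+b^2$ and $D^2=r^2+a^2$. Since $|S|\le K$, the choice of $T$ gives $\|\mathbf{z}_S\|^2\le\|\mathbf{z}_T\|^2$. Cancelling the common terms, and using that $\mathbf{x}$ vanishes on $T\setminus S$, we get
$$r-b\le\|\mathbf{z}_{S\setminus T}\|\le\|\mathbf{z}_{T\setminus S}\|\le a. \tag{4}$$
Thus $r\le a+b\le\sqrt2\,W$. By (4) and the Cauchy–Schwarz inequality for the pairs $(r,a)$ and $(a,b)$,
$$D^2-W^2=(r-b)(r+b)\le ra+ab\le DW. \tag{5}$$
As $\eta-1/\eta=1$, this reads $(D-\eta W)(D+W/\eta)\le0$. Hence $D\le\eta W$. ∎

*Lemma 3.2 (gradient step):* If $|T|\le K$, then for either algorithm
$$\|(\mathbf{x}-\mathbf{z}^{n+1})_{S\cup T}\|\le\rho_{3K}\|\mathbf{x}-\mathbf{x}^n\|+\beta_{\max}\sqrt{1+\delta_{2K}}\,\|\mathbf{e}\|. \tag{6}$$

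*Proof:* The set $\Omega=S\cup T\cup\operatorname{supp}(\mathbf{x}^n)$ has at most $3K$ elements, and
$$(\mathbf{x}-\mathbf{z}^{n+1})_\Omega=(\mathbf{I}-\mathbf{A}_\Omega^H\mathbf{Q}\mathbf{A}_\Omega)(\mathbf{x}-\mathbf{x}^n)_\Omega-\mathbf{A}_\Omega^H\mathbf{Qe}. \tag{7}$$
By (2) and Definition 3.1,
$$(1-\delta_{3K})\beta_{\min}\mathbf{I}\preceq\mathbf{A}_\Omega^H\mathbf{Q}\mathbf{A}_\Omega\preceq(1+\delta_{3K})\beta_{\max}\mathbf{I},$$
so $\|\mathbf{I}-\mathbf{A}_\Omega^H\mathbf{Q}\mathbf{A}_\Omega\|\le\rho_{3K}$. Now keep only the rows of (7) indexed by $S\cup T$, and use $\|\mathbf{A}_{S\cup T}^H\mathbf{Q}\|\le\sqrt{1+\delta_{2K}}\,\beta_{\max}$. ∎

*Lemma 3.3 (pursuit step):* If $|T|\le K$ and $\delta_{2K}<1$, then
$$\|\mathbf{x}-PS(\mathbf{y},\mathbf{A},T)\|\le\frac{\|\mathbf{x}_{S\setminus T}\|}{\sqrt{1-\delta_{2K}^2}}+\frac{\|\mathbf{e}\|}{\sqrt{1-\delta_K}}. \tag{8}$$

*Proof:* Since $\mathbf{A}_T$ has full column rank, the least squares solution is unique and linear in the data. The error therefore equals $\mathbf{h}-\mathbf{v}$, where
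$$\mathbf{h}=\mathbf{x}-PS(\mathbf{Ax},\mathbf{A},T),\qquad\mathbf{v}=PS(\mathbf{e},\mathbf{A},T).$$
The vector $\mathbf{Av}$ is an orthogonal projection of $\mathbf{e}$, so $\sqrt{1-\delta_K}\,\|\mathbf{v}\|\le\|\mathbf{Av}\|\le\|\mathbf{e}\|$.

The vector $\mathbf{h}$ is supported in $V=S\cup T$ and agrees with $\mathbf{x}$ outside $T$. The normal equations $\mathbf{A}_T^H\mathbf{Ah}=\mathbf{0}$ show that $\mathbf{h}_T$ is a subvector of $(\mathbf{I}-\mathbf{A}_V^H\mathbf{A}_V)\mathbf{h}_V$. Hence $\|\mathbf{h}_T\|\le\delta_{2K}\|\mathbf{h}\|$, and
$$\|\mathbf{x}_{S\setminus T}\|^2=\|\mathbf{h}\|^2-\|\mathbf{h}_T\|^2\ge(1-\delta_{2K}^2)\|\mathbf{h}\|^2.$$
Adding the bounds on $\|\mathbf{h}\|$ and $\|\mathbf{v}\|$ gives (8). ∎

## IV. Analysis of the Algorithms

For each algorithm and every $n\ge0$, we prove
$$\|\mathbf{x}-\mathbf{x}^{n+1}\|\le\psi\|\mathbf{x}-\mathbf{x}^n\|+\phi\|\mathbf{e}\| \tag{9}$$
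with $\psi<1$. Induction then gives $\|\mathbf{x}-\mathbf{x}^n\|\le\psi^n\|\mathbf{x}-\mathbf{x}^0\|+\phi\|\mathbf{e}\|/(1-\psi)$.

In both theorems of [5], the hypothesis on $q$ has the form
$$\frac{1-\tau}{1-\delta_{3K}}<\beta_{\min}\le\beta_{\max}<\frac{1+\tau}{1+\delta_{3K}}. \tag{10}$$
When $\delta_{3K}<1$, definition (3) shows that (10) says exactly that $\rho_{3K}<\tau$. In the proofs below, $T=\operatorname{supp}(H_K[\mathbf{z}^{n+1}])$ and $W$ is the left side of (6).

### A. Analysis of the PSIHT Algorithm

*Theorem 4.1:* [5, Theorem 4.1] Suppose that $\delta_{3K}<1/\eta$ and that (10) holds with $\tau=1/\eta$. Then the PSIHT iterates satisfy (9) with
$$\psi=\eta\rho_{3K}<1,\qquad\phi=\eta\beta_{\max}\sqrt{1+\delta_{2K}}.$$

*Proof:* Lemma 3.1 gives $\|\mathbf{x}-\mathbf{x}^{n+1}\|\le\eta W$, and substituting (6) gives (9). Since $\rho_{3K}<1/\eta$, we have $\psi<1$. ∎

### B. Analysis of the PSHTP Algorithm

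*Theorem 4.2:* Suppose that $\delta_{3K}<1/\sqrt3$ and that (10) holds with $\tau=\sqrt{(1-\delta_{3K}^2)/2}$. Then the PSHTP iterates satisfy (9) with
$$\psi=\frac{\sqrt2\,\rho_{3K}}{\sqrt{1-\delta_{2K}^2}}<1,\qquad\phi=\frac{\sqrt2\,\beta_{\max}\sqrt{1+\delta_{2K}}}{\sqrt{1-\delta_{2K}^2}}+\frac1{\sqrt{1-\delta_K}}.$$

*Proof:* Lemmas 3.3 and 3.1 give
$$\|\mathbf{x}-\mathbf{x}^{n+1}\|\le\frac{\sqrt2\,W}{\sqrt{1-\delta_{2K}^2}}+\frac{\|\mathbf{e}\|}{\sqrt{1-\delta_K}},$$
and substituting (6) gives (9). Since $\sqrt2\,\rho_{3K}<\sqrt{1-\delta_{3K}^2}\le\sqrt{1-\delta_{2K}^2}$, we have $\psi<1$. ∎

The statement in [5, Theorem 4.2] differs only in the last term of $\phi$, which there is $\sqrt{1+\delta_K}/(1-\delta_{2K})$. It follows from the theorem above because
$$\frac1{\sqrt{1-\delta_K}}\le\frac1{1-\delta_K}\le\frac{\sqrt{1+\delta_K}}{1-\delta_{2K}}.$$

## V. Implications of the Proposed Approach

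The proofs of both theorems are now complete. Table I compares the two main steps with their earlier proofs.

**TABLE I. Earlier arguments and their replacements**

| Estimate | Earlier proof | Present proof |
|---|---|---|
| Golden ratio bound, [6, Theorem 1] | Four index sets, the stationary point of a quadratic function, and an inequality solved for the error ratio | Two-block decomposition and the single line (5) |
| Golden ratio bound, [7, Lemma 2.2] | Three index sets, a degenerate case, a change of variable, and maximization of $1+(1+2t)/(1+t^2)$ | The same line (5) |
| Pursuit step, [7, Lemmas 3.1 and 3.2] | A quadratic inequality containing the noise, an estimate of its root, and a further inequality to recombine the blocks | Linearity and Pythagoras' theorem |

We close with three consequences, none of which is needed above.

*1) General preconditioners.* The power series enters only through (2). Both theorems therefore hold for any Hermitian $\mathbf{Q}$ satisfying (2), even one that changes with $n$ within the same bounds.

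*2) Overestimated sparsity.* The argument (5) also yields the full inequality of Shen and Li. Suppose that $|S|\le s$, where $1\le s\le K<N$, and put
$$J=\min\{s,N-K\},\qquad\theta=\sqrt{J/(K-s+J)}.$$
Let $T$ index the $K$ entries retained by $H_K$, including any zeros. If $j=|S\setminus T|$, then $j\le J$ and $|T\setminus S|\ge K-s+j$. No entry of $\mathbf{z}$ on $S\setminus T$ exceeds an entry on $T\setminus S$ in modulus, so $\|\mathbf{z}_{S\setminus T}\|\le\theta\|\mathbf{z}_{T\setminus S}\|$. Thus (4) becomes $r-b\le\theta a$, and (5) becomes $D^2-W^2\le\theta DW$. Consequently,
$$\|\mathbf{x}-H_K[\mathbf{z}]\|\le\frac{\theta+\sqrt{\theta^2+4}}2\,\|\mathbf{x}-\mathbf{z}\|.$$
This is the bound of [6, Theorem 1], here for complex vectors.

*3) The constant $\eta$ cannot be lowered.* Fix $K\ge1$ and $\delta\in(1/\eta,1)$. Let $\mathbf{A}=\operatorname{diag}(\mathbf{G},\mathbf{F})$, where $\mathbf{G}\in\mathbb{R}^{2\times2}$ has unit columns with inner product $\delta$, and $\mathbf{F}\in\mathbb{R}^{(5K-1)\times5K}$ has orthonormal rows orthogonal to the all-ones vector $\mathbf{1}$. Then $\mathbf{F}^H\mathbf{F}=\mathbf{I}-\mathbf{11}^H/(5K)$, so $\delta_{3K}=\max\{\delta,3/5\}=\delta$.

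Let $\mathbf{u}\in\{0,1\}^{5K}$ have $K-1$ ones. Take $q\equiv1$, $\mathbf{e}=\mathbf{0}$, $\mathbf{x}=(1,0,\mathbf{u})$ and $\mathbf{x}^0=(0,\delta,\mathbf{u})$. Then $\mathbf{z}^1=(1-\delta^2,\delta,\mathbf{u})$. Since $1-\delta^2<\delta$, PSIHT stays at $\mathbf{x}^0\ne\mathbf{x}$ forever.

The threshold $1/\eta$ is therefore optimal for unit-step IHT with an arbitrary $K$-sparse starting point, in agreement with the conjecture in [7, Remark 2.7]. The example does not address the particular start $\mathbf{x}^0=\mathbf{0}$.
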